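\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}
\def\F{\mathbf{F}}\def\I{\mathbf{I}}\def\bL{\mathbf{L}}\def\bP{\mathbf{P}}
\def\T{\mathbf{T}}\def\U{\mathbf{U}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\f{\mathbf{f}}\def\g{\mathbf{g}}\def\bt{\mathbf{t}}\def\bu{\mathbf{u}}
\def\bDelta{\boldsymbol{\Delta}}\def\bPi{\boldsymbol{\Pi}}
\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}\def\cU{\mathcal{U}}\def\cW{\mathcal{W}}\def\R{\mathbb{R}}

\begin{document}

\title{\huge A Max-Flow Min-Cut Law for Generic Identifiability of Balanced Switched Networks from Partially Monitored Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
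\maketitle

\begin{abstract}
When every node is monitored, a few cascades are known to identify the sparse topologies of a switched structural equation model. In large networks, most nodes are not monitored. This paper asks how many cascades $C$ are needed when infection times are recorded at $M$ fixed nodes only. Exogenous inputs are known at all nodes, and inputs and weights are generic. A network is identified if it is the unique sparsest explanation of the data, up to rescaling and relabeling of the hidden signals. An expansion condition on the graph makes this possible, and is also necessary if every hidden node has at least two children. Under this condition, global identification of an unknown topology takes at most one cascade more than local identification of the weights on a known one. For bounded-degree graphs whose cuts are balanced in the two directions, the required $C$ is within a constant factor of the least congestion $\kappa$ with which one unit of flow per unknown can be routed to the monitors. It equals $(1+o(1))\kappa$ as $\kappa\to\infty$ if, in addition, hidden sets with bounded boundary have bounded size. For random $K$-regular digraphs on $N$ nodes, with $K\ge3$ fixed and $1\ll M\ll N$ random monitors, the threshold is $MC\sim KN$. About $\sqrt{KN}$ monitors and as many cascades thus identify all $KN$ edges. The switching sequence and the number of states are identified as well. The results concern identifiability, and no efficient recovery algorithm is claimed.
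\end{abstract}

\section{Introduction}
\label{sec:intro}
News stories, product adoptions and diseases travel along links that are rarely recorded. What can be recorded is the time at which a contagion reaches a website or a person, and the links have to be inferred from such times. Two resources limit this task: the number of cascades that can be followed, and the number of nodes that can be watched.

Structural equation models (SEMs) describe each infection time as a linear combination of the neighbors' times and an exogenous input. Baingana and Giannakis~\cite{bg} let the topology of an SEM switch among finitely many states. Building on~\cite{bbg}, they gave conditions under which a number of cascades proportional to the maximum in-degree identifies every state. Their aim was to economize on data in networks as large as the web. Their guarantee, however, needs the infection times of all nodes. Their own experiment retains $1{,}131$ of about $3.3$ million websites, and influence that passes through the others is outside the model.

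Later work relaxes one requirement at a time. Second-order statistics of the inputs can replace the inputs when all nodes are observed~\cite{sbg}. Sufficient conditions for an SEM without exogenous inputs, sampled at sets of nodes that may vary with time, appear in~\cite{isg}. Compressed sensing reduces the number of experiments needed to find links among measured nodes~\cite{hayden}. Closest to this paper, Hendrickx, Gevers and Bazanella~\cite{hgb} showed that few measured nodes suffice if the out-neighbors of each node have disjoint paths to them. They assume that the topology is known, as is the full response to every node, which here amounts to $N$ cascades. When only some nodes are excited, local identifiability has a rank test~\cite{lh}, but does not imply global identifiability~\cite{hansson}. Recovering a sparse matrix from products with the matrix itself, as in~\cite{dsbn,mr}, is a linear problem. The data considered here are products with its inverse, of which most rows are unseen.

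Two extremes are therefore understood: all nodes with few cascades, and few nodes with $N$ cascades on a known graph. Counting unknowns shows that $M$ monitors and $C$ cascades can identify a network with edge set $\cE$ only if $MC\ge|\cE|$. This paper asks when the count is achievable, and what replaces it when it is not. Throughout, inputs are known at all nodes, inputs and weights are generic, and the sparsest network that fits the data is selected.

There are three main contributions. First, an expansion condition is shown to guarantee identifiability, and to be necessary when hidden nodes have at least two children. Under it, the number of cascades is determined to within one by a Jacobian rank (Section~\ref{sec:ident}). Second, this number is expressed through cuts of the graph. For balanced graphs of bounded degree it has the order of the value of a single flow problem, and under an isoperimetric assumption it is asymptotically equal to that value (Section~\ref{sec:flows}). Third, the counting bound is shown to be asymptotically exact on random regular digraphs with $1\ll M\ll N$ random monitors (Section~\ref{sec:examples}). Section~\ref{sec:tracking} treats switching and noise.

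\noindent\textit{Notation}. Matrices and vectors are in bold, and $\f_j$, $\bu_j$ are the $j$th columns of $\F$, $\U$. For a node set $Q$, $\partial Q$ is the set of nodes outside $Q$ that receive an edge from $Q$, and $\bar Q:=Q\cup\partial Q$. The children of $j$ are $\partial j:=\partial\{j\}$, and $\Gamma_j:=\{j\}\cup\partial j$. Distance, adjacency and connectivity ignore edge directions. Standard facts on semialgebraic sets and their dimension are taken from~\cite{bcr,vdd}.

\section{Model and Problem Statement}
\label{sec:model}
In the switched SEM of~\cite{bg}, the $N\times C$ matrix of infection times during interval $t$ obeys
\begin{equation}
\label{eq:sem}
\Y_t=\A^{\sigma(t)}\Y_t+\B^{\sigma(t)}\X+\E_t
\end{equation}
where $\sigma(t)\in\{1,\dots,S\}$ is the active state, $\X$ holds the susceptibilities of the nodes to the cascades, and $\E_t$ is noise. Here only a fixed set $\cM$ of $M\ge1$ \emph{monitors} is observed, and the set $\cH$ of remaining nodes is \emph{hidden}. The data are $\Z_t:=\bP\Y_t$, where $\bP$ selects the rows in $\cM$. The matrix $\X$ is known. This is plausible when susceptibilities are public attributes, such as search ranks.

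A \emph{network} is a pair $(\A,\B)$ in which $\A$ has zero diagonal, $\B$ is diagonal, and $\B$ and $\I-\A$ are invertible. Through $\F:=\B^{-1}(\I-\A)$, networks correspond bijectively to invertible matrices with no zero on the diagonal. The graph $\cG$ of $\F$ has an edge $j\to i$ when $i\ne j$ and $f_{ij}\ne0$, so column $\f_j$ has support $\Gamma_j$. Without noise, one state produces
\begin{equation}
\label{eq:data}
\Y=\F^{-1}\X,\qquad \Z=\U\X,\qquad \U:=\bP\F^{-1}.
\end{equation}

Replacing $\F$ by $\F\T$, with $\T$ invertible and $\bP\T=\bP$, leaves $\U$ unchanged. A selection principle is therefore needed, and the one used here is edge sparsity. It cannot separate $\F$ from $\F\bPi\D$, where the permutation matrix $\bPi$ and the invertible diagonal matrix $\D$ fix the monitored coordinates. Two networks related in this way are called \emph{equivalent}.

\begin{remark}
\normalfont The factor $\D$ changes the unit of time at hidden nodes. The factor $\bPi$ is the cycle reversal known from~\cite{lacerda}. Since both networks have nonzero diagonals, each nontrivial cycle of $\bPi$ is a directed cycle of hidden nodes. Its gain, the product of the weights $a_{ij}$ along it, is inverted in the other network. Hence, among networks whose hidden cycles have gain below one in magnitude, equivalent networks have the same labeled graph, and $\A'=\D^{-1}\A\D$.
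\end{remark}

\noindent\textbf{Problem statement.} Given $\X$ and $\{\Z_t\}_{t=1}^T$, recover the switching sequence and, up to equivalence, the network of each state. Determine the least $C$ for which this is possible.

\section{Model Identifiability}
\label{sec:ident}
This section and the next consider one state, with graph $\cG$ and edge set $\cE$, under the following assumptions.

\noindent\textbf{as1.} There is no noise, so \eqref{eq:data} holds.

\noindent\textbf{as2.} The entries of $\X$ and the nonzero entries of $\A$ and $\B$ have a joint density.

Normalize $f_{jj}=1$ for hidden $j$. The free entries of column $j$ then lie in the rows
\[
\cN_j:=\partial j\ \ (j\in\cH),\qquad \cN_j:=\Gamma_j\ \ (j\in\cM).
\]
Normalized networks with graph $\cG$ form an open set $\Theta_\cG\subset\R^p$, where $p:=|\cE|+M$. Say that $C$ cascades \emph{identify} $\cG$ if, for almost every $(\F,\X)\in\Theta_\cG\times\R^{N\times C}$, each network $\F'$ with at most $|\cE|$ edges and $\U'\X=\U\X$ is equivalent to $\F$. Under (as2) this event has probability one. The competitor $\F'$ may have any graph, any degrees and any weights. Let $C^\star\le\infty$ be the least such $C$.

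For comparison, consider local identification on a known graph. Up to sign, the derivative of $\F\mapsto\Z$ on $\Theta_\cG$ is
\begin{equation}
\label{eq:jac}
\bDelta\mapsto\U\bDelta\Y
\end{equation}
where column $j$ of $\bDelta$ is supported on $\cN_j$. Let $C_0$ be the least $C$ for which \eqref{eq:jac} is injective at some, and hence almost every, $(\F,\X)$. It can be found in randomized polynomial time by evaluating ranks at a random point.

\noindent\textbf{as3.} For every node $j$ and every nonempty $J\subseteq\cH\setminus\{j\}$, it holds that $|\partial(J\cup\{j\})|>|\partial j|$.

In words, adding hidden nodes to a node always enlarges the number of out-neighbors. Since
\begin{equation}
\label{eq:hall}
|\partial(J\cup\{j\})|-|\partial j|=|\bar J\setminus\Gamma_j|-|J|,
\end{equation}
this is Hall's condition with one row to spare, and $N^2$ bipartite matchings check it.

\begin{proposition}
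\label{prop:one}
(i) Under (as3), $C_0\le N$ and
\[
C_0\le C^\star\le C_0+1.
\]
(ii) If (as3) fails and every hidden node has at least two children, then $C^\star=\infty$.
\end{proposition}

One extra cascade thus pays both for global uniqueness and for not knowing the graph. For a fixed, known model, a gap of at most one between the numbers of experiments for local and global identifiability was proved by Ovchinnikov, Pillay, Pogudin and Scanlon~\cite{opps}. Part (i) extends this phenomenon to competitors from other models. Comparing dimensions to single out a sparsest model is also used in~\cite{asiaee} for covariance models.

Call $\F$ \emph{generic} if the rank of each of its submatrices equals the size of a maximum matching in the nonzero pattern. Almost every $\F\in\Theta_\cG$ is generic~\cite{edmonds}. Let $\rho(Q)$ be the maximum number of node-disjoint directed paths from $Q$ to $\cM$, allowing paths of length zero. Put
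\[
\cW_Q:=\mathrm{span}\{\bu_i:i\in Q\},\qquad \cU_j:=\cW_{\cN_j}.
\]
Parts (b) and (c) of the next lemma are classical; see~\cite{woude,hgb} and~\cite{hm}, respectively.

\begin{lemma}
\label{lem:basic}
Let $\F$ be generic.

(a) The columns $\{\f_j\}_{j\in\cH}$ are a basis of $\ker\U$.

(b) For every node set $Q$,
\begin{equation}
\label{eq:rank}
\dim\cW_Q=\rho(Q)=\min_{J\subseteq\cH}\big(|Q\cup\bar J|-|J|\big).
\end{equation}

(c) If $\bt\neq\mathbf0$ has support $Q$, then $\F\bt$ has at least $|\partial Q|+1$ nonzero entries.

(d) Under (as3), every $\bu_i$ is nonzero, and $\dim\cU_j=|\cN_j|\ge1$ for every $j$.
\end{lemma}

\noindent\textbf{Proof:} (a) follows from $\U\F=\bP$.

(b) By (a), the vectors of $\ker\U$ supported on $Q$ form a space whose dimension is the nullity of the submatrix of $\F$ with columns in $\cH$ and rows outside $Q$. By the deficiency form of Hall's theorem, this nullity is $\max_{J\subseteq\cH}(|J|-|\bar J\setminus Q|)$. Subtracting it from $|Q|$ shows that $\dim\cW_Q$ is the minimum in \eqref{eq:rank}. Next, $|Q\cup\bar J|-|J|$ is the size of $\partial J\cup(Q\setminus\bar J)$, a set that separates $Q$ from $\cM$. Every separator contains a set of this form, with $J$ the nodes reachable from $Q$ while avoiding the separator. Menger's theorem gives the equality with $\rho(Q)$.

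(c) It suffices to show that $\F\bt$ vanishes in fewer than $|Q|$ rows of $\bar Q$. Otherwise those rows, restricted to the columns $Q$, are linearly dependent, because they annihilate $\bt$. Take a minimal dependent subset, of size $r$. By Hall's theorem and minimality, its nonzero entries occupy exactly $r-1$ columns, on which it has rank $r-1$. Thus $\bt$ vanishes on these columns. There is at least one such column, since the rows lie in $\bar Q$. This contradicts the choice of $Q$.

(d) Applying (as3) with $j$ a monitor gives $\partial J\ne\emptyset$ for every nonempty $J\subseteq\cH$. Hence $\cN_j\ne\emptyset$, and $\rho(\{i\})=1$ by \eqref{eq:rank}. Now let $\F\bt$ be supported on $\cN_j$, with $\bt$ supported on $\cH$. By \eqref{eq:hall} and Hall's theorem, the columns in $\cH\setminus\{j\}$ are independent on the rows outside $\Gamma_j$. So only $t_j$ can be nonzero, and then only if $j$ is hidden. In that case $j\notin\cN_j$ and $f_{jj}\ne0$ force $t_j=0$. $\blacksquare$

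\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:one}:} (i) For $\X=\I$, the map \eqref{eq:jac} is injective by Lemma~\ref{lem:basic}(d), so $C_0\le N$. If $C<C_0$, then near almost every point it has constant rank below $p$. The constant rank theorem gives a curve in $\Theta_\cG$ through $\F$ along which $\Z$ is constant. Only finitely many normalized networks are equivalent to $\F$, so $C^\star\ge C_0$. The upper bound takes two steps, with $C=C_0+1$.

\emph{Step 1: the data determine $\U$.} Fix one of the finitely many graphs $\cG'$ with at most $|\cE|$ edges. Consider the set of $(\F,\X)$ for which some $\F'\in\Theta_{\cG'}$ has $\U'\X=\U\X$ but $\U'\ne\U$. It is semialgebraic. Suppose that it is not null. Then it has an interior, and by semialgebraic choice and generic smoothness, $\F'$ can be chosen as a continuously differentiable function of $(\F,\X)$ on some open set. Pick a point of this set at which \eqref{eq:jac} is injective even when only the first $C_0$ cascades are kept.

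Let $\mathcal T$ be the range of \eqref{eq:jac} at this point, and $\mathcal T'$ the corresponding range for $\cG'$ at $\F'$. Differentiating $\U'\X=\U\X$ with respect to $\F$ gives $\mathcal T\subseteq\mathcal T'$. Since $\dim\mathcal T=p\ge\dim\mathcal T'$, the two spaces coincide. Differentiating with respect to $\X$ in a direction $\dot\X$ gives
\[
(\U-\U')\dot\X\in\mathcal T'=\mathcal T.
\]
Let the first $C_0$ columns of $\dot\X$ be zero, and choose the last outside $\ker(\U-\U')$. Then $\mathcal T$ contains a nonzero matrix whose first $C_0$ columns vanish. This contradicts the choice of the point.

\emph{Step 2: $\U$ determines the sparsest network.} Let $\F$ be generic, $\U'=\U$, and $\T:=\F^{-1}\F'$. Then $\bP\T=\U\F'=\bP$, so column $j$ of $\T$ is supported on $\cH\cup\{j\}$. As $\det\T\ne0$, there is a permutation $\pi$ with $t_{\pi(j)j}\ne0$ for all $j$, and it must fix the monitors. Column $j$ of $\T$ therefore has support $J\cup\{\pi(j)\}$ for some $J\subseteq\cH\setminus\{\pi(j)\}$. By Lemma~\ref{lem:basic}(c) and (as3), $\f'_j$ has at least as many nonzero entries as $\f_{\pi(j)}$, and strictly more if $J\ne\emptyset$. If $\F'$ has at most $|\cE|$ edges, summing over $j$ shows that every $J$ is empty. Hence $\F'$ is equivalent to $\F$.

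(ii) Adding to $\f_j$ a nonzero vector $\g\in\mathrm{span}\{\f_k:k\in\cH\setminus\{j\}\}$ preserves $\det\F$ and $\U$, and gives a matrix not of the form $\F\bPi\D$. It suffices to do this, for almost every $\F$, without increasing the number of edges or creating a zero on the diagonal.

If \eqref{eq:hall} is negative for some $j$ and $J$, there is such a $\g$ supported on $\Gamma_j$, and a small multiple of it works. Otherwise \eqref{eq:hall} is always nonnegative, so $|\partial J|\ge2$ for every nonempty $J\subseteq\cH$. By Lemma~\ref{lem:basic}(c), nonzero vectors of $\ker\U$ then have at least three nonzero entries. Since (as3) fails, $|\bar J\setminus\Gamma_j|=|J|$ for some $j$ and nonempty $J\subseteq\cH\setminus\{j\}$. Fix $v\in\bar J\setminus\Gamma_j$. There is a nonzero $\g$ in the span of the columns $J$, depending only on them, that is supported on $\Gamma_j\cup\{v\}$. It has $g_i\ne0$ for some $i\in\partial j$. Replace $\f_j$ by $\f_j-(f_{ij}/g_i)\g$. This removes the edge $j\to i$ and adds at most the edge $j\to v$. The new diagonal entry vanishes for at most one value of $f_{ij}$. $\blacksquare$

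\section{Exploiting Network Flows}
\label{sec:flows}
Proposition~\ref{prop:one} reduces the problem to a rank, but does not say how large $C^\star$ is. This section reads the answer off the graph. Assumption (as3) is in force.

Row $i$ of $\F$ has $d_i:=|\{j:i\in\cN_j\}|$ unknowns. This is the in-degree of $i$, plus one if $i$ is a monitor. With $d(Q):=\sum_{i\in Q}d_i$, define the \emph{congestion}
\begin{equation}
\label{eq:kappa}
\kappa:=\max_{Q\ne\emptyset}\frac{d(Q)}{\rho(Q)}\ \ge\ \frac pM .
\end{equation}
By the max-flow min-cut theorem, $\kappa$ is the least uniform node capacity that lets every node $i$ send $d_i$ units of flow to the monitors, all at once. Intuitively, each cascade carries one number through each node, and every unknown has to be carried to a monitor.

This intuition omits a constraint. The unknowns in column $j$ all multiply the same row of $\Y$, so they need separate routes. The competition between $\cN_j$ and a set $Q$ for routes is measured by
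\begin{align*}
\lambda_j(Q)&:=\rho(Q)+|\cN_j|-\rho(Q\cup\cN_j)\\
&\phantom{:}=\dim(\cU_j\cap\cW_Q)
\end{align*}
where the second line holds for generic $\F$ by Lemma~\ref{lem:basic}. Define
\begin{align*}
\kappa_-&:=\max_{Q\ne\emptyset}\frac1{\rho(Q)}\sum_{j}\lambda_j(Q)\\
\kappa_+&:=\max_{Q\ne\emptyset}\frac1{\rho(Q)}\sum_{j:\,\lambda_j(Q)>0}|\cN_j| .
\end{align*}

\begin{proposition}
\label{prop:cuts}
If (as3) holds and all out-degrees are at most $K$, then
\[
\kappa\le\kappa_-\le C^\star\le\lceil\kappa_+\rceil+K+1
\]
and $\kappa_+\le(K+1)\kappa_-$.
\end{proposition}

\noindent\textbf{Proof:} The inequalities $\kappa\le\kappa_-$ and $\kappa_+\le(K+1)\kappa_-$ follow from $\lambda_j(Q)\ge|\cN_j\cap Q|$ and $|\cN_j|\le K+1$. Fix a generic $\F$. By Lemma~\ref{lem:basic}(d), $\bDelta\mapsto\U\bDelta$ is a bijection onto the space $\mathcal L$ of $M\times N$ matrices whose $j$th column lies in $\cU_j$ for every $j$. So \eqref{eq:jac} is injective exactly when $\bL\mapsto\bL\Y$ is injective on $\mathcal L$.

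\emph{Lower bound.} The matrices of $\mathcal L$ with all columns in $\cW_Q$ form a space of dimension $\sum_j\lambda_j(Q)$. It is mapped into a space of dimension $C\rho(Q)$. Hence $C_0\ge\kappa_-$.

\emph{From node sets to subspaces.} It is claimed that every subspace $\cW\subseteq\R^M$ satisfies
\begin{equation}
\label{eq:design}
\sum_j\dim(\cU_j\cap\cW)\le\kappa_+\dim\cW .
\end{equation}
(In coding theory this is the defining property of a subspace design~\cite{gx}.) Put $\tau_j:=\dim(\cU_j\cap\cW)/|\cN_j|$, and number the nodes so that $\tau_1\ge\dots\ge\tau_N\ge\tau_{N+1}:=0$. Scan them in order, and select $j$ if $\cU_j$ intersects trivially the sum of the spaces selected before. Let $J$ be the selected set. For $n\le N$, let $Q_n$ be the union of the sets $\cN_j$ with $j\in J$ and $j\le n$. Every $j\le n$, selected or not, has $\lambda_j(Q_n)>0$. Therefore
\[
\sum_{j\le n}|\cN_j|\le\kappa_+\rho(Q_n)=\kappa_+\sum_{j\in J,\,j\le n}|\cN_j| .
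\]
Multiply by $\tau_n-\tau_{n+1}$ and sum over $n$. This bounds the left side of \eqref{eq:design} by $\kappa_+\sum_{j\in J}\dim(\cU_j\cap\cW)$. The selected spaces form a direct sum, so the last sum is at most $\dim\cW$.

\emph{Upper bound.} Let $C\ge\kappa_++K$. Fix $r\ge1$ column indices, and consider the matrices $\bL\in\mathcal L$ of rank $r$ in which these columns are independent. These columns have at most $r(K+1)$ degrees of freedom. Once they are fixed, so is their span $\cW$, and every other column lies in $\cU_j\cap\cW$. The fixed columns contribute at least $r$ to the left side of \eqref{eq:design}, so the others have at most $\kappa_+r-r$ degrees of freedom. The matrices considered thus form a semialgebraic cone of dimension at most $r(\kappa_++K)\le rC$. Those of unit norm form a set of dimension less than $rC$.

For each such $\bL$, the solutions $\Y$ of $\bL\Y=\mathbf0$ form a space of dimension $NC-rC$. Their union has dimension less than $NC$. There are finitely many choices of indices, so almost every $\Y=\F^{-1}\X$ is annihilated by no nonzero $\bL\in\mathcal L$. Hence $C_0\le\lceil\kappa_+\rceil+K$, and Proposition~\ref{prop:one} completes the proof. $\blacksquare$

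\subsection{When congestion alone decides}
In general $\kappa_-$ can be far larger than $\kappa$, as Section~\ref{sec:unbalanced} shows. The next assumption, a notion of balance from~\cite{ene}, rules this out.

\noindent\textbf{as4.} All in-degrees and out-degrees are at most $K\ge1$. For every node set, the number of entering edges is at most $\gamma$ times the number of leaving edges.

Balance holds with $\gamma=1$ when each node has equal in-degree and out-degree. This includes all graphs with two-way links, whose two weights are separate unknowns. For a sharp constant, define the isoperimetric profile
\[
\nu(m):=\max\{|J|:J\subseteq\cH,\ |\partial J|\le m\}.
\]

\begin{proposition}
\label{prop:main}
Let (as3) and (as4) hold.

(i) There is a constant $c$, depending only on $K$ and $\gamma$, such that $\kappa\le C^\star\le c\,\kappa$.

(ii) For every $\epsilon>0$ there is an $m$, depending only on $\epsilon$, $K$ and $\gamma$, such that
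\[
\kappa\le C^\star\le(1+\epsilon)\kappa+c'
\]
where $c'$ depends only on $\epsilon$, $K$, $\gamma$ and an upper bound on $\nu(m)$.

Consequently, $C^\star/\kappa\to1$ along every sequence of graphs and monitor sets with $K$ and $\gamma$ fixed, $\kappa\to\infty$, and $\nu(m)$ bounded for each fixed $m$.
\end{proposition}

The proof is given in Appendix~\ref{app:main}. It enlarges a set $Q$, at a small cost in $\rho$, until it contains nearly every $\cN_j$ that competes with $Q$. For the graphs covered by the last statement, cuts are asymptotically the only obstruction to identification. Choosing monitors to minimize the number of cascades then amounts to choosing sinks to minimize congestion.

\begin{remark}
\normalfont If all nodes are monitored, (as3) is vacuous and \eqref{eq:jac} decouples across rows. Then $C_0=\kappa=K_{\rm in}+1$, where $K_{\rm in}$ is the maximum in-degree. So $K_{\rm in}+2$ generic cascades suffice, which is the regime studied in~\cite{bg}.
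\end{remark}

\section{Topology Tracking}
\label{sec:tracking}
Now let the network switch, and drop (as1). State $s$ has graph $\cG^s$, normalized matrix $\F^s$, and noise-free data $\Z^s:=\U^s\X$. Consider the estimator
\begin{align*}
\text{(P0)}\quad\min_{\F'}\ \ &\text{number of edges of the network }\F'\\
\text{s. to}\ \ &\|\Z_t-\bP(\F')^{-1}\X\|_F\le\eta .
\end{align*}

\begin{proposition}
\label{prop:switch}
Suppose that every state satisfies (as2) and (as3), that no two states are equivalent, and that $C\ge\max_sC^\star(\cG^s)$. Then the following hold with probability one.

(i) There are $\eta_0>0$ and $L<\infty$, depending on $\X$ and the states, with the following property. Let $0\le\eta\le\eta_0$ and $\|\Z_t-\Z^{\sigma(t)}\|_F\le\eta$ for all $t$. Then $\sigma(t)=\sigma(t')$ if and only if $\|\Z_t-\Z_{t'}\|_F\le2\eta$. Moreover, every solution of (P0) is equivalent to a network that has graph $\cG^{\sigma(t)}$ and lies within $L\eta$ of $\F^{\sigma(t)}$.

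(ii) Let $\sigma(t)$ take each value with positive probability, and let $\E_t$ be independent of $\sigma(t)$, with i.i.d.\ centered Gaussian entries of any positive variance. Then the distribution of $\Z_t$ determines $S$, the state probabilities and the matrices $\Z^s$, up to the numbering of states. The sparsest networks that fit $\Z^s$ are those equivalent to $\F^s$.
\end{proposition}

The proof is given in Appendix~\ref{app:switch}. Assumption (as2) concerns one state at a time, so states may share edges and weights. Neither part requires $S$ to be known. Program (P0) is combinatorial and nonconvex, and no bounds on $\eta_0$ or $L$ in terms of $N$ are claimed.

\section{Examples}
\label{sec:examples}
\subsection{Random networks}
Let $\cG$ be the union of $K$ independent uniformly random permutations of the $N$ nodes, conditioned on having no loops and no repeated edges. It has $KN$ edges.

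\begin{proposition}
\label{prop:random}
Fix $K\ge3$, and let $N\to\infty$.

(i) There are constants $M_0$ and $c$, depending only on $K$, such that with probability tending to one, every monitor set of size $M\ge M_0$ satisfies (as3) and
\[
KN/M\le C^\star\le cN/M .
\]
(ii) If the monitor set is uniformly random and independent of $\cG$, with $M\to\infty$ and $M/N\to0$, then
\[
\frac{MC^\star}{KN}\to1\quad\text{in probability.}
\]
\end{proposition}

The proof is given in Appendix~\ref{app:random}. Monitors and cascades are thus interchangeable, and asymptotically one recorded infection time per edge is necessary and sufficient. With $M\sim\sqrt{KN}$, the whole graph is identified although all but a vanishing fraction of its edges join two nodes that are never observed.

\subsection{Lattices}
Take the $n\times n$ torus with two-way links between nearest neighbors, so that $K=4$ and $\gamma=1$. Let the monitors be arbitrary, with $M\to\infty$. A set of size $x\le N/2$ is left by at least $\sqrt x$ edges~\cite{bl}. Since the complement of a hidden set has at least $M$ nodes, $\nu(m)\le16m^2$ once $M>16m^2$.

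A violation of (as3) has $|\partial J|\le5$, so $J\cup\{j\}$ has bounded size. This set occupies at least two rows or at least two columns, say rows. For large $n$, each of these rows contains two boundary nodes, and an unoccupied row contains a fifth. Thus (as3) holds, and $C^\star\sim\kappa$ whenever $\kappa\to\infty$.

If the monitors form one row, routing along columns gives $\kappa=p/M=4n+1$, so $C^\star\sim4n$. If the same $n$ monitors fill a square block, its perimeter is a cut of at most $4\sqrt n$ nodes, and $C^\star\ge n^{3/2}-\sqrt n$.

\subsection{An unbalanced network}
\label{sec:unbalanced}
Balance cannot be dropped from Proposition~\ref{prop:main}(i). A \emph{chain} of length $\ell$ has nodes $1,\dots,\ell+3$, and edges $x\to x+1$ and $x\to x+3$ for $x\le\ell$. Every $J\subseteq\{1,\dots,\ell\}$ with $|J|\ge2$ has $|\partial J|\ge3$. Indeed, if $J$ meets two residue classes modulo $3$, then $\bar J$ meets all three, and its largest element in each class lies in $\partial J$. Otherwise $\partial J$ contains $J+1$ and $\max J+3$.

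For $n\ge2$, take a \emph{spine} of length $2n$ whose last three nodes are monitors, and $n$ \emph{side chains} of length $n$. In side chain $a$, node $n+1$ is a monitor, and nodes $n+2$ and $n+3$ are identified with spine nodes $2a-1$ and $2a$. All other nodes are hidden. In-degrees and out-degrees are at most three.

Monitors have no children and hidden nodes have two. So (as3) holds provided that every hidden $J$ with $|J|\ge2$ has $|\partial J|\ge3$. If $J$ has two or more spine nodes, apply the chain bound to the spine. If it has exactly one, count that node's two children, and the first node outside $J$ on a side chain's path $x\to x+1$ to its monitor. If it has none, apply the chain bound to one side chain, or count the children of nodes in two different side chains.

Routing along the edges $x\to x+1$ gives $\kappa\le6n+3$. Let $Q$ be the spine, so that $\rho(Q)=3$. For each of the $n^2$ hidden nodes $j$ off the spine, $Q\cup\cN_j$ reaches only four monitors, so $\lambda_j(Q)\ge1$. Proposition~\ref{prop:cuts} gives $C^\star\ge n^2/3$.

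\section{Conclusion}
This paper studied switched SEMs with known generic inputs and generic weights, observed at a fixed subset of nodes. Under an expansion condition, the sparsest explanation of the data is correct as soon as there is one cascade more than local identification on the true graph needs. On balanced graphs of bounded degree, that number has the order of the congestion of routing the unknowns to the monitors. It is asymptotically equal to the congestion under an isoperimetric assumption.

Several questions remain. No polynomial-time algorithm is known to reach these thresholds, and the sensitivity to noise has not been quantified. For unbalanced graphs, the cut bounds of Proposition~\ref{prop:cuts} can differ by a factor of order $K$. Finally, the results need the susceptibilities of hidden nodes, and it would be useful to know how much of that information can be dispensed with.

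\appendices
\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}
Fix a generic $\F$. The \emph{closure} of $Q$ is $\mathrm{cl}(Q):=\{i:\bu_i\in\cW_Q\}$, and a set is \emph{closed} if it equals its closure. For closed $\Phi$, let
\[
\Phi^\circ:=\{j\in\cH:\Gamma_j\subseteq\Phi\}.
\]
The nodes of $\Phi\setminus\Phi^\circ$ are the \emph{exits} of $\Phi$. They are its monitors, together with its nodes that have a child outside $\Phi$. The first lemma does not use (as3).

\begin{lemma}
\label{lem:exits}
A closed set $\Phi$ has exactly $\rho(\Phi)$ exits. The vectors of $\ker\U$ supported on $\Phi$ are spanned by $\{\f_j\}_{j\in\Phi^\circ}$.
\end{lemma}

\noindent\textbf{Proof:} Let $J$ attain the minimum in \eqref{eq:rank} for $\Phi$. Then $\rho(\Phi\cup\bar J)\le|\Phi\cup\bar J|-|J|=\rho(\Phi)$. As $\Phi$ is closed, $\bar J\subseteq\Phi$, and so $J\subseteq\Phi^\circ$. Thus $\rho(\Phi)=|\Phi|-|J|\ge|\Phi|-|\Phi^\circ|$. Taking $J=\Phi^\circ$ in \eqref{eq:rank} gives the reverse inequality. The kernel vectors supported on $\Phi$ therefore form a space of dimension $|\Phi^\circ|$, which contains the stated independent columns. $\blacksquare$

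\medskip
The \emph{rim} $R(\Phi)$ is the set of nodes outside $\Phi$ that are adjacent to $\Phi$. Every edge leaving a closed set starts at an exit. By Lemma~\ref{lem:exits} and (as4),
\begin{equation}
\label{eq:rim}
|R(\Phi)|\le\alpha\rho(\Phi),\qquad\alpha:=(1+\gamma)K .
\end{equation}
The \emph{pocket} of a node $j$ at $\Phi$ is
\[
P_j:=\mathrm{cl}(\Phi\cup\cN_j)\setminus\Phi .
\]
Fix an integer $q\ge1$, and put $m:=K+1+2Kq$. Let $n:=1$ if $q=1$, and $n:=\nu(m)+m$ otherwise. Call $j$ \emph{wide} at $\Phi$ if $|P_j\cap R(\Phi)|\ge q$.

\begin{lemma}
\label{lem:pocket}
Let $\Phi$ be closed, $\lambda_j(\Phi)>0$, and $\cN_j\not\subseteq\Phi$. If $j$ is not wide at $\Phi$, then it is within distance $n$ of $R(\Phi)$.
\end{lemma}

\noindent\textbf{Proof:} Write $R:=R(\Phi)$. If $\cN_j$ meets $\Phi$, then the connected set $\Gamma_j$ meets both $\Phi$ and its complement. So it contains a node of $R$, and $j$ is within distance one of $R$. Assume from now on that $\cN_j\subseteq P_j$, and let $\Psi:=\Phi\cup P_j$, which is closed.

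Since $\lambda_j(\Phi)>0$, some $\g\in\ker\U$ is supported on $\Phi\cup\cN_j$ and is nonzero on $\cN_j$. By Lemma~\ref{lem:exits}, $\g=\sum_{k\in\Psi^\circ}t_k\f_k$. Let $\Lambda$ be the union of those connected components of the graph induced on $P_j$ that meet $\cN_j$. Suppose that $\Lambda\cap R=\emptyset$. Then no edge joins $\Lambda$ to $\Psi\setminus\Lambda$. Each $\Gamma_k$ with $k\in\Psi^\circ$ is therefore contained in $\Lambda$ or disjoint from it. The restriction of $\g$ to $\Lambda$ equals $\sum_{k\in\Psi^\circ\cap\Lambda}t_k\f_k$, and so lies in $\ker\U$. But this restriction is nonzero and supported on $\cN_j$, which contradicts Lemma~\ref{lem:basic}(d).

Hence $\Lambda$ meets $R$. If $q=1$, this makes $j$ wide, so the present case cannot occur. Otherwise it places $j$ within distance $|P_j|$ of $R$, and it remains to bound $|P_j|$.

An exit of $\Phi$ that is not an exit of $\Psi$ has a child in $P_j\cap R$. There are at most $Kq$ such nodes. Also $\rho(\Psi)\le\rho(\Phi)+K+1$. By Lemma~\ref{lem:exits}, at most $K+1+Kq$ exits of $\Psi$ lie in $P_j$. The rest of the pocket is the hidden set $J:=P_j\cap\Psi^\circ$. A node of $\partial J$ is either one of those exits, or a node of $\Phi$ with a parent in $P_j\cap R$. Thus $|\partial J|\le m$, and $|P_j|\le\nu(m)+m=n$. $\blacksquare$

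\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:main}:} The lower bounds are in Proposition~\ref{prop:cuts}. To bound $\kappa_+$, fix a nonempty $Q$, and let $\mathcal B:=\{j:\lambda_j(Q)>0\}$. Starting from $\Phi_0:=\mathrm{cl}(Q)$, construct closed sets $\Phi_0\subseteq\dots\subseteq\Phi_K$ as follows. Among the nodes of $\mathcal B$ that are wide at $\Phi_\ell$, choose a maximal family with pairwise disjoint pockets. Let $\Phi_{\ell+1}$ be the closure of the union of $\Phi_\ell$ and their sets $\cN_j$. (Bounding the number of rounds by a rank that changes in each round is in the spirit of the analysis of important separators~\cite{marx}.)

Each chosen pocket contains at least $q$ rim nodes. By \eqref{eq:rim}, at most $\alpha\rho(\Phi_\ell)/q$ nodes are chosen, and each raises $\rho$ by at most $K+1$. Hence
\begin{equation}
\label{eq:growth}
\rho(\Phi_K)\le\beta_q\,\rho(Q),\qquad\beta_q:=\Big(1+\frac{\alpha(K+1)}q\Big)^K .
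\end{equation}

Let $j\in\mathcal B$ be wide at $\Phi_\ell$. By maximality, its pocket meets a chosen pocket, so it contains a node $v\in\Phi_{\ell+1}\setminus\Phi_\ell$. Write $\bu_v=\mathbf w+\mathbf h$, with $\mathbf w\in\cW_{\Phi_\ell}$ and $\mathbf h\in\cU_j$. Then $\mathbf h$ lies in $\cW_{\Phi_{\ell+1}}$ but not in $\cW_{\Phi_\ell}$. Therefore
\[
\lambda_j(\Phi_{\ell+1})\ge\lambda_j(\Phi_\ell)+1 .
\]
If $j$ is wide in all $K$ rounds, then $\lambda_j(\Phi_K)\ge K+1\ge|\cN_j|$, which means that $\cN_j\subseteq\Phi_K$.

Consequently, every $j\in\mathcal B$ with $\cN_j\not\subseteq\Phi_K$ fails to be wide in some round $\ell<K$. Since $\lambda_j(\Phi_\ell)\ge\lambda_j(Q)>0$, Lemma~\ref{lem:pocket} places it within distance $n$ of $R(\Phi_\ell)$. A ball of radius $n$ has at most $(2K)^{n+1}$ nodes. By \eqref{eq:rim}, there are at most $K\alpha(2K)^{n+1}\rho(\Phi_K)$ such nodes $j$. The other nodes of $\mathcal B$ satisfy $\sum_j|\cN_j|\le d(\Phi_K)\le\kappa\rho(\Phi_K)$. Together with \eqref{eq:growth}, this gives
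\[
\kappa_+\le\beta_q\big[\kappa+K(K+1)\alpha(2K)^{n+1}\big].
\]
By Proposition~\ref{prop:cuts}, $C^\star\le\kappa_++K+2$. For (i), take $q=1$, so that $n=1$, and use $\kappa\ge1$. For (ii), take $q$ so large that $\beta_q\le1+\epsilon$. $\blacksquare$

\section{Proof of Proposition~\ref{prop:switch}}
\label{app:switch}
Almost surely, the identification property defining $C^\star$ holds for every state. Suppose that $\Z^s=\Z^{s'}$, where $\cG^{s'}$ has no more edges than $\cG^s$. Then the two states are equivalent, so $s=s'$. Thus the matrices $\Z^s$ are distinct.

Under the hypotheses of (ii), $\Z_t$ is a finite mixture of nondegenerate Gaussians with these distinct means. Such a mixture determines its components and their weights~\cite{ys}, which proves (ii). The first claim of (i) holds when $4\eta_0<\min_{s\ne s'}\|\Z^s-\Z^{s'}\|_F$.

For the second claim, fix a state and drop its index. Fix $\X$ for which $\varphi(\F):=\bP\F^{-1}\X$ is an immersion at almost every point of $\Theta_\cG$. Almost every $\X$ has this property, since $C\ge C_0$. For a graph $\cG'$ with at most $|\cE|$ edges, let $\Lambda_{\cG'}$ be the set of finite limits of $\varphi$ along sequences in $\Theta_{\cG'}$ that have no subsequence converging in $\Theta_{\cG'}$. Identify $\F'$ with its vector $\boldsymbol\theta$ of free entries, and consider the semialgebraic set
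\[
\Big\{\Big(\frac{\boldsymbol\theta}{1+\|\boldsymbol\theta\|_2},\,\varphi(\boldsymbol\theta)\Big):\boldsymbol\theta\in\Theta_{\cG'}\Big\}.
\]
It has dimension at most $p$. The points of its closure that are not in it form a set of dimension less than $p$, whose projection contains $\Lambda_{\cG'}$. Because $\varphi$ is almost everywhere an immersion on $\Theta_\cG$, almost every $\F$ has $\Z=\varphi(\F)$ outside all the sets $\Lambda_{\cG'}$. By Fubini's theorem, this holds for almost every $(\F,\X)$.

At such a point, where $\varphi$ is also an immersion, there is an $L_0$ with $\|\F''-\F\|_F\le L_0\|\varphi(\F'')-\Z\|_F$ for all $\F''\in\Theta_\cG$ near $\F$. Suppose that the claim fails with $L=2L_0$ for every $\eta_0$. The true network is feasible in (P0). So there are $\eta_k\to0$ and normalized counterexamples $\F_k$, each with at most $|\cE|$ edges and $\|\varphi(\F_k)-\Z\|_F\le2\eta_k$. Along a subsequence they share a graph $\cG'$. As $\Z\notin\Lambda_{\cG'}$, a further subsequence converges in $\Theta_{\cG'}$ to a network that fits $\Z$ exactly. This limit is equivalent to $\F$. Undo its column permutation in every $\F_k$, and renormalize. The resulting networks lie in $\Theta_\cG$ and converge to $\F$. They are eventually within $2L_0\eta_k$ of $\F$, a contradiction. $\blacksquare$

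\section{Proof of Proposition~\ref{prop:random}}
\label{app:random}
The graph satisfies (as4) with $\gamma=1$. The event conditioned on has probability bounded away from zero, so the following two properties hold with probability tending to one.

\emph{Expansion.} For some $h=h(K)>0$, every node set $Q$ is left, and entered, by at least $h\min(|Q|,N-|Q|)$ edges. Indeed, the underlying $2K$-regular multigraph has second eigenvalue at most $2\sqrt{2K-1}+0.1<2K$~\cite{friedman}, and half of the edges of each cut go each way.

\emph{Local sparsity.} Any set of at most $v_0$ nodes spans no more edges than it has nodes, where $v_0$ is any fixed constant. Indeed, the expected number of subgraphs with $v$ nodes and $v+1$ edges is $\mathcal O(1/N)$.

Assume both properties, and put $\delta:=h/(K+h)$. Let $\Phi$ be closed. If $|\Phi|\le N/2$, then Lemma~\ref{lem:exits} and expansion give
\begin{equation}
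\label{eq:small}
|\Phi|\le K\rho(\Phi)/h .
\end{equation}
If $|\Phi|>N/2$, let $Q$ be its complement, and let $D$ be the set of nodes of $\Phi$ with a child in $Q$. The exits of $\Phi$ are $D\cup(\cM\cap\Phi)$, so
\begin{equation}
\label{eq:large}
\rho(\Phi)\ge\max\big(h|Q|/K,\ M-|Q|\big)\ge\delta M .
\end{equation}

Let $J\subseteq\cH$ have $|\partial J|\le m<\delta M$. By \eqref{eq:rank}, $\rho(\mathrm{cl}(\bar J))\le m$. By \eqref{eq:large} this closure has at most $N/2$ nodes, and \eqref{eq:small} gives
\begin{equation}
\label{eq:nu}
\nu(m)\le Km/h\qquad\text{for }m<\delta M .
\end{equation}

Take $M_0>(K+1)/\delta$. Suppose that (as3) fails for $j$ and $J$, and put $J':=J\cup\{j\}$. Then $|\partial J'|\le K$ and $|\partial J|\le K+1$. By \eqref{eq:nu}, the size of $J'\cup\partial J'$ is bounded in terms of $K$. This set spans at least $K|J'|$ edges. Local sparsity gives $|\partial J'|\ge(K-1)|J'|\ge2(K-1)>K$, a contradiction. So (as3) holds.

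The maximum in \eqref{eq:kappa} is attained at a closed set. By \eqref{eq:small} and \eqref{eq:large},
\[
p/M\le\kappa\le\max\big(K(K+1)/h,\ p/(\delta M)\big).
\]
Since $KN\le p\le(K+1)N$, part (i) follows from Proposition~\ref{prop:main}(i).

For (ii), the bound \eqref{eq:large} must be sharpened. Put $r:=\lceil1/\delta\rceil$, and let $\cM'$ be the set of monitors with no other monitor within distance $2r$. The expected fraction of monitors outside $\cM'$ is at most $(2K)^{2r+1}M/N$. Hence $|\cM'|/M\to1$ in probability.

With $\Phi$, $Q$ and $D$ as in \eqref{eq:large}, let $\Lambda$ be a connected component of the graph induced on $Q\cup D$. It meets $Q$, and every edge entering $\Lambda\cap Q$ starts in $\Lambda\cap D$. Expansion gives $K|\Lambda\cap D|\ge h|\Lambda\cap Q|$, and so
\[
|\Lambda\cap D|\ge\max(1,\delta|\Lambda|).
\]
If $\Lambda$ contains two or more nodes of $\cM'$, the balls of radius $r$ around them within $\Lambda$ are disjoint, and each has at least $r$ nodes. In all cases, then,
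\[
|\Lambda\cap\cM'|\le\max(1,|\Lambda|/r)\le|\Lambda\cap D| .
\]
Summing over components gives $|\cM'\cap(Q\cup D)|\le|D|$. Therefore
\[
\rho(\Phi)\ge|D|+|\cM'\setminus(Q\cup D)|\ge|\cM'| .
\]
It follows that $p/M\le\kappa\le\max(K(K+1)/h,\ p/|\cM'|)$. Since $p=KN+M$ and $M/N\to0$, this yields $\kappa M/(KN)\to1$ in probability. As $M\to\infty$, \eqref{eq:nu} bounds $\nu(m)$ for each fixed $m$, and Proposition~\ref{prop:main}(ii) completes the proof. $\blacksquare$

\end{document}
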